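\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}\par\smallskip\noindent}
\newcommand{\axiom}[1]{\medskip\noindent\textbf{\textsf{#1}}:}

\begin{document}

\title{A Matter of Grades:\\ How Far Consistency Determines the Bentham Solution on Finite Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
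\maketitle

\begin{abstract}
When utilities range over an interval, Gonzalez and Pnevmatikos characterize the Bentham solution by \textit{Nonemptiness}, \textit{Anonymity}, \textit{Unanimity}, \textit{Continuity} and consistency under mixtures of profiles. We study these axioms when utilities are grades $0,1,\dots,K$ and consistency applies to the mixtures that remain on the scale. For $n\geq 2$ agents and at least three alternatives, we determine up to an additive constant the largest loss of total utility that the axioms allow. It is never zero. With three grades it lies between $n-2$ and $n+3$. With four grades or more it is at most $41$, whatever the numbers of agents, alternatives and grades. If the inclusions in the unanimity and consistency axioms are replaced by equalities, three equally spaced grades suffice for an exact characterization. On a generic unequally spaced finite scale, leximin satisfies even these stronger axioms.
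\end{abstract}

\textbf{Keywords}: utilitarianism, consistency, grading scales, evaluative voting, welfare loss

\medskip

\textbf{JEL Classification}: D71, D63

\section{Introduction}

Since \citet{harsanyi}, a standard defence of utilitarianism has been that it alone treats lotteries coherently. \citet{gp} give this argument a very economical form. Their solution concepts select alternatives directly from a profile of utilities, and need not come from any social ordering. Their main axiom, \textsf{Objective Expected Consistency}, asks that an alternative selected at two profiles be selected at each mixture of the two. Together with \textsf{Nonemptiness}, \textsf{Anonymity}, \textsf{Unanimity} and \textsf{Continuity}, it singles out the Bentham solution, which maximizes total utility. If agents may mix with different probabilities, the axioms become incompatible. If minima replace mixtures, the same reasoning leads to the Rawls solution.

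In a footnote, Gonzalez and Pnevmatikos observe that their first two proofs need a convex range of utilities, while the third does not. The restriction matters, because sums of utilities are used in practice on scales with three, five or eleven grades. Their proof averages $n$ permuted copies of a profile, and this average is usually off the scale. Indeed, two profiles of integers have an integer mixture only if their differences, over all agents and all alternatives, have a common divisor larger than one.

Additive rules on finite scales have been characterized by other means. \citet{smith}, \citet{young} and \citet{myerson} obtain scoring rules from a consistency axiom that merges electorates, so that the population varies. \citet{gaertner} and \citet{mace} give characterizations of evaluative voting that rest on different axioms. On the quantitative side, \citet{nascimento} bounds the distance to utilitarian aggregation when the Pareto principle nearly holds, and \citet{chambers} study approximate versions of the independence axiom. Both papers work on convex domains. The closest analysis of a discrete problem that we know is that of \citet{einy}. They use closure under integer midpoints to show that a $2$-trade robust simple game is approximately weighted, with an error bound that grows logarithmically in the number of classes of players. As far as we know, the consequences of mixture consistency for a fixed population on a finite scale have not been determined.

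This article measures how much of the characterization survives. The \emph{loss} of a solution is the largest amount by which a selected alternative falls short of the highest total utility. It is a total over all agents, and is not divided by their number. For $n\geq2$ agents, at least three alternatives and consecutive integer grades, the largest loss that the five axioms allow is as follows.

\begin{center}
\begin{tabular}{l|c|c|c|c|c}
Number of grades & $2$ & $3$ & $4$, $5$ or $6$ & $7$ or more & no top grade\\
\hline
Lower bound & $n-1$ & $n-2$ & $1$ & $1$ & $1$\\
Upper bound & $n-1$ & $n+3$ & $41$ & $11$ & $1$
\end{tabular}
\end{center}

Three conclusions follow.
\begin{enumerate}
\item The characterization fails on every finite equally spaced scale, however fine.
\item In the worst case, three grades are essentially no better than two, although with two grades the consistency axiom says nothing at all.
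\item Four grades are necessary and sufficient for the loss to remain bounded as the society grows. If a million agents grade any number of alternatives from $0$ to $10$, every selected alternative is within eleven points of the best total.
\end{enumerate}

\subsection*{Illustrative example}

Five members of a committee grade three projects $a$, $b$ and $c$. Rows stand for members and columns for projects. Consider the profiles
\[
\bu=\begin{bmatrix}2&1&1\\1&2&1\\1&2&1\\1&2&1\\1&2&1\end{bmatrix},\qquad
\bv=\begin{bmatrix}2&3&1\\3&2&1\\3&2&1\\3&2&1\\1&2&1\end{bmatrix},\qquad
\frac{\bu+\bv}{2}=\begin{bmatrix}2&2&1\\2&2&1\\2&2&1\\2&2&1\\1&2&1\end{bmatrix}.
\]
At $\bu$, project $a$ is three points behind $b$. Can a consistent solution select it?

\medskip\noindent\textbf{First context.} The grades are $0,1,2$. A profile can be mixed with $\bu$ only if it is obtained by turning some of the $2$'s into $0$'s. If the first member's $2$ is changed, then $a$ falls behind $c$. So whenever $\bu$ is mixed with a profile at which $a$ has the best total, the first member keeps $a$ as her only favourite, and \textsf{Unanimity} cannot exclude $a$. The same is true however many members favour $b$. Theorem~\ref{lower} builds a complete solution on this observation.

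\medskip\noindent\textbf{Second context.} The grades are $0,1,2,3$. Now $\bv$ is available, and $a$ has the best total at $\bv$. At the midpoint of $\bu$ and $\bv$, \textsf{Unanimity} allows only $b$. A solution that selects $a$ at $\bv$ must therefore reject it at $\bu$. The difficulty is that no axiom tells us to select $a$ at $\bv$. Most of the proof of Theorem~\ref{upper} consists in finding enough profiles at which the choice is forced.

\medskip

Theorems~\ref{lower} and~\ref{upper}, with Corollary~\ref{unbounded}, establish the table. Three further results complete it. Proposition~\ref{subjective} shows that the impossibility for subjective beliefs also begins at exactly four grades. Theorem~\ref{exact} recovers the Bentham solution on every equally spaced scale with at least three grades, once the inclusions in two axioms are replaced by equalities. Proposition~\ref{generic} shows that an arbitrarily small displacement of the grades can destroy this characterization.

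\medskip\noindent\textbf{Structure of the article:} Section~\ref{prelim} sets out the model and the axioms. Section~\ref{main} contains the results and their proofs. Section~\ref{conclusion} records what remains open.

\section{Preliminaries}\label{prelim}

We keep the framework of \citet{gp}, except that the range of utilities is discrete.

\subsection{Definitions and notations}

Throughout, $N=\{1,\dots,n\}$ is a set of $n\geq2$ agents and $S$ is a finite set of $m\geq3$ alternatives. A \emph{scale} is a set $\D\subseteq\mathbb R$, whose elements are \emph{grades}. Unless stated otherwise, the scale is
\[
\D_K=\{0,1,\dots,K\},\qquad K\geq1,
\]
which has $K+1$ grades. A \emph{profile} is an element $\bu=(u_i)_{i\in N}$ of $\UU=(\D^S)^N$. We view it as a matrix with one row per agent and one column per alternative. For a permutation $\sigma$ of $N$, the profile $\bu_\sigma$ has $i$-th row $u_{\sigma(i)}$. We call $\bw$ a \emph{mixture} of $\bu$ and $\bv$ if all three belong to $\UU$ and $\bw=p\bu+(1-p)\bv$ for some $p\in(0,1)$.

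A \emph{solution} is a correspondence $\varphi:\UU\rightrightarrows S$. Write $T_\bu(s)=\sum_{i\in N}u_i(s)$. The Bentham solution and the set of unanimously best alternatives are
\[
B(\bu)=\operatorname*{argmax}_{s\in S}T_\bu(s),\qquad
M(\bu)=\bigcap_{i\in N}\operatorname*{argmax}_{s\in S}u_i(s).
\]
They coincide whenever $M(\bu)\neq\emptyset$. The \emph{loss} of $\varphi$ is
\[
\sup\{T_\bu(b)-T_\bu(a):\ \bu\in\UU,\ a\in\varphi(\bu),\ b\in S\}.
\]

\subsection{Common axiomatic properties}

The following axioms are required at all profiles.

\axiom{Nonemptiness} $\varphi(\bu)\neq\emptyset$.

\axiom{Anonymity} $\varphi(\bu_\sigma)=\varphi(\bu)$ for every permutation $\sigma$.

\axiom{Unanimity} $\varphi(\bu)\subseteq M(\bu)$ whenever $M(\bu)\neq\emptyset$.

\axiom{Objective Expected Consistency} $\varphi(\bu)\cap\varphi(\bv)\subseteq\varphi(\bw)$ for every mixture $\bw$ of $\bu$ and $\bv$.

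\medskip

A solution with these four properties is \emph{admissible}. The fifth axiom, \textsf{Continuity}, asks that each set $\{\bu:a\in\varphi(\bu)\}$ be closed, and holds automatically on a discrete scale. We write $\Lambda_K(n,m)$ for the largest loss of an admissible solution on $\D_K$.

We use two properties of admissible solutions repeatedly. First, $M(\bu)=\{a\}$ implies $\varphi(\bu)=\{a\}$. Second, as in the proof of Gonzalez and Pnevmatikos, a profile can be averaged with a permuted copy of itself:
\begin{equation}\label{avg}
\tfrac12(\bu+\bu_\sigma)\in\UU\quad\Longrightarrow\quad\varphi(\bu)\subseteq\varphi\big(\tfrac12(\bu+\bu_\sigma)\big).
\end{equation}

We also consider the versions of the last two axioms with equalities.

\axiom{Full Unanimity} $\varphi(\bu)=M(\bu)$ whenever $M(\bu)\neq\emptyset$.

\axiom{Full Consistency} If $\varphi(\bu)\cap\varphi(\bv)\neq\emptyset$, then $\varphi(\bw)=\varphi(\bu)\cap\varphi(\bv)$ for every mixture $\bw$ of $\bu$ and $\bv$.

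\medskip

The second is the form in which \citet{gp} describe consistency in their introduction, although their formal axiom is the inclusion. The Bentham solution satisfies both on any scale. Indeed, if two functions have a common maximizer, the maximizers of a strict convex combination of them are exactly their common maximizers.

\section{Main results}\label{main}

We first treat subjective beliefs. We then prove the lower and upper bounds on the loss, and finally give the exact characterization.

\subsection{An impossibility result}

On a scale, the axiom for heterogeneous beliefs reads as follows.

\axiom{Subjective Expected Consistency} If $\bu,\bv,\bw\in\UU$ and $w_i=p_iu_i+(1-p_i)v_i$ with $p_i\in(0,1)$ for each $i$, then $\varphi(\bu)\cap\varphi(\bv)\subseteq\varphi(\bw)$.

\begin{Proposition}\label{subjective}
On $\D_K$, \textsf{Nonemptiness}, \textsf{Anonymity}, \textsf{Unanimity} and \textsf{Subjective Expected Consistency} are incompatible if and only if $K\geq3$.
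\end{Proposition}

\begin{proof}
Let $K\leq2$ and take $\bu,\bv,\bw$ as in the axiom. If $u_i(s)\neq v_i(s)$, then $w_i(s)$ lies strictly between these two grades. They must be $0$ and $2$, so $p_i=1/2$. Hence $\bw=\frac12(\bu+\bv)$, and $B$ satisfies all four axioms.

For $K\geq3$, the example of \citet{gp} fits on the scale. At $\bu$, agent $1$ gives $3$ to $a$, agent $2$ gives $3$ to $b$, and all other entries are $0$. Let $\bv$ exchange these two agents, so that $\varphi(\bv)=\varphi(\bu)$. With $(p_1,p_2)=(\frac23,\frac13)$, both agents give $2$ to $a$ and $1$ to $b$, so $\varphi(\bu)\subseteq\{a\}$. With $(p_1,p_2)=(\frac13,\frac23)$ we get $\varphi(\bu)\subseteq\{b\}$. Thus $\varphi(\bu)$ is empty.
\end{proof}

\subsection{Lower bounds on the loss}

The solutions constructed here treat the alternatives symmetrically and satisfy \textsf{Full Unanimity}. Adding either requirement would therefore leave the lower bounds intact.

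\begin{Theorem}\label{lower}
Let $n\geq2$ and $m\geq3$. Then:
\begin{enumerate}
\item[(i)] $\Lambda_K(n,m)\geq1$ for every $K\geq1$;
\item[(ii)] $\Lambda_1(n,m)=n-1$;
\item[(iii)] $\Lambda_2(n,m)\geq n-2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We proceed in three steps. \textsf{Nonemptiness} and \textsf{Anonymity} are evident in each construction.

\step{1}{One point can be lost on every scale $\D_K$.}
If all entries of $\bu$ belong to $\{0,1\}$ and $M(\bu)=\emptyset$, let $F(\bu)$ be the set of alternatives whose total is within one point of the best. Otherwise let $F(\bu)=\emptyset$. The solution $\varphi=B\cup F$ satisfies \textsf{Full Unanimity}.

Let $\bw=p\bu+(1-p)\bv$ be a mixture of distinct profiles and let $a\in\varphi(\bu)\cap\varphi(\bv)$. Two distinct profiles with entries in $\{0,1\}$ have no mixture, so we may assume $F(\bv)=\emptyset$ and $a\in B(\bv)$. For every $s$, the integer $T_\bw(s)-T_\bw(a)$ is then at most $p<1$. Hence $a\in B(\bw)$, and $\varphi$ is admissible.

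Suppose that agent $1$ gives $1$ to $b$, agent $2$ gives $1$ to $c$, and all other entries are $0$. Then any third alternative is selected and is one point behind.

\step{2}{Two grades.}
On $\D_1$, distinct profiles have no mixture. The solution that selects $M(\bu)$ when this set is nonempty, and $S$ otherwise, is therefore admissible. It loses $n-1$ when agent $1$ gives $1$ to $c$ alone and every other agent gives $1$ to $b$ alone. A loss of $n$ would require selecting an alternative graded $0$ by all when another is graded $1$ by all. This is excluded by \textsf{Unanimity}.

\step{3}{Three grades.}
On $\D_2$, let $E(\bu)$ be the set of alternatives $a$ for which the following hold:
\begin{enumerate}
\item[(E1)] some alternative receives the grade $1$ from every agent;
\item[(E2)] every agent $i$ with $u_i(a)\neq1$ gives the grade $1$ to all other alternatives;
\item[(E3)] $T_\bu(a)>n$.
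\end{enumerate}
Put $\varphi=B\cup E$. If $a\in E(\bu)$, then by (E3) and (E2) some agent gives $2$ to $a$ and $1$ to everything else, so $M(\bu)\subseteq\{a\}$. Thus $E(\bu)\subseteq M(\bu)$ whenever $M(\bu)\neq\emptyset$. This proves \textsf{Full Unanimity}.

Let $\bw$ be a mixture of distinct profiles $\bu$ and $\bv$, and let $a\in\varphi(\bu)\cap\varphi(\bv)$. If $a\in B(\bu)\cap B(\bv)$, then $a\in B(\bw)$. Otherwise we may assume $a\in E(\bu)$. On this scale, necessarily $\bw=\frac12(\bu+\bv)$, the profiles $\bu$ and $\bv$ have their $1$'s in the same positions, and $\bw$ has a $1$ in each of these positions. Hence (E1) and (E2) hold at $\bv$ and at $\bw$. Moreover $T_\bv(a)\geq n$. This follows from (E3) if $a\in E(\bv)$, and from (E1) if $a\in B(\bv)$. Therefore $T_\bw(a)>n$ and $a\in E(\bw)$. So $\varphi$ is admissible.

Finally, suppose that agent $1$ gives $2$ to $a$, every other agent gives $2$ to $b$, and all remaining entries are $1$. Since $m\geq3$, we have $a\in E(\bu)$, while
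\[
T_\bu(b)-T_\bu(a)=(2n-1)-(n+1)=n-2.\qedhere
\]
\end{proof}

\subsection{Upper bounds on the loss}

We first show that an alternative with a sufficient lead must be selected. We then exclude an alternative that is far behind by mixing its profile with profiles at which it leads.

An entry of a profile is \emph{intermediate} if it is neither $0$ nor $K$. A profile without intermediate entries is \emph{extreme}. The first lemma combines two familiar rounding moves: the exchange used in pipage rounding \citep{ageev} and the common shift behind the triangulation of \citet{freudenthal}.

\begin{Lemma}\label{split}
Every profile $\bx$ that is not extreme is a mixture of two profiles $\by$ and $\bz$, each with fewer intermediate entries, such that for all $s,s'\in S$ and every integer $q$,
\[
T_\bx(s)-T_\bx(s')\geq qK\quad\Longrightarrow\quad T_\by(s)-T_\by(s')\geq qK\ \text{ and }\ T_\bz(s)-T_\bz(s')\geq qK.
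\]
\end{Lemma}

\begin{proof}
If a column contains two intermediate entries, add an integer $\tau$ to one and subtract it from the other. Let $\by$ and $\bz$ correspond to the largest and the smallest $\tau$ that keep both entries on the scale. These values are positive and negative respectively. Each removes an intermediate entry, and no total changes.

Otherwise, write $T_\bx(s)=Kq_s+r_s$, where $q_s$ counts the entries $K$ in column $s$, and $r_s$ is the intermediate entry of that column, or $0$ if there is none. Add the same integer $\tau$ to all intermediate entries, and again take the two extreme feasible values of $\tau$. In either resulting profile the totals are $Kq_s+r'_s$, where $0\leq r'_s\leq K$ and where $r_s\geq r_{s'}$ implies $r'_s\geq r'_{s'}$. If $T_\bx(s)-T_\bx(s')\geq qK$, then either $q_s-q_{s'}\geq q+1$, or $q_s-q_{s'}=q$ and $r_s\geq r_{s'}$. In both cases the inequality persists.
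\end{proof}

The next construction supplies profiles that can be mixed with a given profile $\bu$. Fix distinct alternatives $a$ and $b$, and call the others \emph{side alternatives}. Let $e\in\mathbb Z^N$ satisfy $e_i\equiv u_i(b)-u_i(a)\pmod 2$. There is a unique integer matrix $\bt=\bt(\bu,e)$, congruent to $\bu$ modulo $2$ entry by entry, such that for all $i$
\[
t_i(a)-t_i(b)=e_i,\qquad \max\{t_i(a),t_i(b)\}\in\{K-1,K\},\qquad t_i(s)\in\{0,1\}\ \text{ for } s\neq a,b.
\]
We call it a \emph{test profile}. It belongs to $\UU$ if its entries are nonnegative, in particular if all $|e_i|\leq K-1$. In that case $\bw=\frac12(\bu+\bt)$ is a mixture of $\bu$ and $\bt$, and
\begin{equation}\label{test}
\begin{gathered}
w_i(b)-w_i(a)=\tfrac12\big(u_i(b)-u_i(a)-e_i\big),\\
\max\{w_i(a),w_i(b)\}\geq\lfloor K/2\rfloor,\qquad w_i(s)=\lceil u_i(s)/2\rceil\ \text{ for } s\neq a,b.
\end{gathered}
\end{equation}
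The inequality holds because the maximum is an integer and is at least $(K-1)/2$.

\begin{Lemma}\label{clear}
Let $K\geq2$ and let $\varphi$ be admissible. If $T_\bx(b)\geq T_\bx(a)+2K$ for every $a\neq b$, then $b\in\varphi(\bx)$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{split} with $q=2$, consistency, and induction on the number of intermediate entries, we may assume that $\bx$ is extreme. By \textsf{Nonemptiness}, it suffices to derive a contradiction from $a\in\varphi(\bx)$ with $a\neq b$.

The \emph{pair} of an agent consists of her grades for $a$ and for $b$, in this order. Let $P$ be the set of agents whose pair at $\bx$ is $(K,0)$, and $Q$ the set of those whose pair is $(0,K)$. Then $|Q|\geq|P|+2$. Match each member of $P$ with a different member of $Q$. Let $\sigma$ exchange matched agents and fix all others, and let $j$ and $k$ be two unmatched members of $Q$.

\step{1}{We make the rows of matched agents congruent modulo $2$.}
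If $K$ is even, put $\by=\bx$. If $K$ is odd, let $\bv$ give the pair $(K,0)$ to $j$, the pair $(K,K)$ to all other agents, and $0$ to all side alternatives. Then $M(\bv)=\{a\}$. Put
\[
\by=\frac{K-1}{K}\,\bx+\frac1K\,\bv .
\]
At $\by$, agent $j$ has the pair $(1,K-1)$. The other pairs are those of $\bx$ with $0$ replaced by $1$, and side grades belong to $\{0,K-1\}$. For either parity of $K$, we have $a\in\varphi(\by)$, and all rows other than that of $j$ are congruent modulo $2$.

\step{2}{We average matched agents.}
By \eqref{avg}, $a$ is selected at $\bz=\frac12(\by+\by_\sigma)$. Side grades at $\bz$ are at most $2\lfloor K/2\rfloor$. The difference $z_i(b)-z_i(a)$ is zero unless $i$ is an unmatched member of $Q$. For such an agent it equals $2\lfloor K/2\rfloor$, except that it equals $K-2$ for $j$ when $K$ is odd.

\step{3}{We mix with a test profile.}
Put $e_i=0$ for $i\neq j$. Put $e_j=2$ if $K$ is even and $e_j=1$ if $K$ is odd. At $\bt=\bt(\bz,e)$, the pair of $j$ is $(K,K-e_j)$. Hence $\bt\in\UU$ and $M(\bt)=\{a\}$, so $a$ is selected at $\bw=\frac12(\bz+\bt)$. By \eqref{test}, every agent has $w_i(b)\geq w_i(a)$, and hence $w_i(b)\geq\lfloor K/2\rfloor\geq w_i(s)$ for every side alternative $s$. Thus $b\in M(\bw)$. But $w_k(b)>w_k(a)$, so $a\notin M(\bw)$. This contradicts \textsf{Unanimity}.
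\end{proof}

The lead required in Lemma~\ref{clear} grows with $K$. When the side alternatives have low grades, a lead of two points is enough.

\begin{Lemma}\label{window}
Let $K\geq4$, let $\varphi$ be admissible, and let $\beta\in\{2,3\}$ have the parity of $K$. Suppose that at $\bv$ all grades of $a$ and $b$ are at least $\beta$, all side grades are at most $2$, and $T_\bv(a)\geq T_\bv(b)+2$. Then $a\in\varphi(\bv)$.
\end{Lemma}

\begin{proof}
Call an entry \emph{inner} if it is a side grade equal to $1$, or a grade of $a$ or $b$ strictly between $\beta$ and $K$. Put $h=K-\beta$.

\step{1}{The claim holds if all side grades are even, all grades of $a$ and $b$ have the parity of $K$, and at most one entry is inner.}
The differences $v_i(a)-v_i(b)$ lie in $[-h,h]$, and all but at most one belong to $\{-h,0,h\}$. Let $n_+$ of them equal $h$, and let $n_-$ of them be negative. Rounding each difference down to a multiple of $h$ lowers their sum by less than $h$, and gives the sum $(n_+-n_-)h$. The original sum is positive, so $n_+\geq n_-$.

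We can therefore match each agent whose difference is negative with a different agent whose difference is $h$. Let $\sigma$ exchange matched agents and fix the others. All rows are congruent modulo $2$, so $\bz=\frac12(\bv+\bv_\sigma)\in\UU$. For every agent $i$ and side alternative $s$,
\[
z_i(a)\geq z_i(b)\geq\beta\geq z_i(s).
\]
The first inequality is strict for some $i$, since the totals are unchanged. Hence $M(\bz)=\{a\}$. By \eqref{avg} and \textsf{Nonemptiness}, $\varphi(\bv)=\{a\}$.

\step{2}{The claim holds in general.}
We use induction on the number of inner entries. If a side grade equals $1$, replace it by $0$ and by $2$. If two grades of $a$ or $b$ are inner, move them by equal amounts, with signs chosen to preserve $T_\bv(a)-T_\bv(b)$. Do this in each of the two directions until one of them reaches $\beta$ or $K$. In both cases $\bv$ is a mixture of two profiles that satisfy the hypotheses and have fewer inner entries, so $a\in\varphi(\bv)$.

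The only case left that Step 1 does not cover is that of a single inner entry, in column $a$ or $b$, whose parity differs from that of $K$. Then $T_\bv(a)-T_\bv(b)$ is odd, hence at least $3$. Raising and lowering this entry by one gives two profiles covered by Step 1, and $\bv$ is their midpoint.
\end{proof}

\begin{Theorem}\label{upper}
Let $n\geq2$ and $m\geq3$. Then:
\begin{enumerate}
\item[(i)] $\Lambda_K(n,m)\leq41$ for every $K\geq3$, and $\Lambda_K(n,m)\leq11$ for every $K\geq6$;
\item[(ii)] $\Lambda_2(n,m)\leq n+3$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Let $\varphi$ be admissible, let $a\in\varphi(\bu)$, and let $b\neq a$. Write $d_i=u_i(b)-u_i(a)$ and $L=\sum_i d_i$. The first two steps prove (i). In them we assume $K\geq3$ and put
\[
r=\left\lfloor\frac{K+4}{3}\right\rfloor\leq K-1,\qquad
g=\begin{cases}12&\text{if }K\in\{3,4,5\},\\ 2&\text{if }K\geq6.\end{cases}
\]

\step{1}{The alternative $a$ is selected at every test profile $\bt$ for which all $|e_i|\leq r$ and $\sum_ie_i\geq g$.}
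Let $K\geq6$. The grades of $a$ and $b$ at $\bt$ are at least $K-1-r$. This number is $2$ for $K=6$ and at least $3$ for $K\geq7$, so Lemma~\ref{window} applies.

Let $K\in\{3,4,5\}$. Then $a$ leads $b$ by at least $12\geq2K$. Since $t_i(a)+t_i(b)\geq2K-2-r$, every side alternative $s$ satisfies
\[
t_i(a)-t_i(s)\geq t_i(a)-1\geq\tfrac12(2K-4-r+e_i).
\]
For $K=3$ the right-hand side is $e_i/2$, so $a$ leads $s$ by at least $6=2K$. For $K\in\{4,5\}$ we have $2K-4-r=r\geq e_i$. The right-hand side is then at least $e_i$, so $a$ leads $s$ by at least $12\geq2K$. In each case Lemma~\ref{clear} shows that $a$ is selected.

\step{2}{We have $L\leq3g+5$.}
Suppose not, so that $L'=\lfloor L/3\rfloor\geq g+2$. As $\sum_i\lfloor d_i/3\rfloor\leq L'\leq\sum_i\lceil d_i/3\rceil$, we can choose integers
\[
d'_i\in\{\lfloor d_i/3\rfloor,\lceil d_i/3\rceil\}\qquad\text{with}\qquad\sum_id'_i=L'.
\]
Put $e_i=d_i-2d'_i$. Then $e_i\equiv d_i\pmod2$ and $|e_i-d_i/3|\leq4/3$, so $|e_i|\leq r$. Also $\sum_ie_i=L-2L'\geq L'\geq g$. By Step 1 and consistency, $a$ is selected at
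\[
\bu'=\tfrac12\big(\bu+\bt(\bu,e)\big).
\]
By \eqref{test}, $u'_i(b)-u'_i(a)=d'_i$, and side grades at $\bu'$ are at most $\lceil K/2\rceil$.

Choose $j$ with $d'_j\geq1$. Put $e'_j=d'_j-2$, and $e'_i=d'_i$ for $i\neq j$. Then $|e'_i|\leq\lceil K/3\rceil\leq r$ for all $i$, and $\sum_ie'_i=L'-2\geq g$. By Step 1 and consistency again, $a$ is selected at
\[
\bw=\tfrac12\big(\bu'+\bt(\bu',e')\big).
\]
By \eqref{test}, $w_j(b)=w_j(a)+1$, and $w_i(b)=w_i(a)$ for $i\neq j$. Moreover, for every agent $i$ and side alternative $s$,
\[
w_i(s)\leq\lceil K/4\rceil\leq\lfloor K/2\rfloor\leq w_i(b).
\]
Thus $b\in M(\bw)$ and $a\notin M(\bw)$, which contradicts \textsf{Unanimity}. Since $3g+5$ equals $41$ or $11$, this proves (i).

\step{3}{If $K=2$, then $L\leq n+3$.}
Suppose $L\geq n+4$. Totals lie in $[0,2n]$, so $T_\bu(a)\leq n-4$ and $T_\bu(b)>n$. In particular $u_j(b)=2$ for some $j$. Define $\bv$ by $v_i(a)=2-u_i(a)$ and $v_i(b)=2-u_i(b)$, with the single exception $v_j(b)=2$. For a side alternative $s$, let $v_i(s)\in\{0,1\}$ have the parity of $u_i(s)$. Then
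\[
T_\bv(a)-T_\bv(b)=L-2\geq4,\qquad T_\bv(a)\geq n+4\geq T_\bv(s)+4.
\]
By Lemma~\ref{clear}, $a\in\varphi(\bv)$. The profiles $\bu$ and $\bv$ are congruent modulo $2$, so $a$ is selected at their midpoint $\bw$. There, all side grades are at most $1$, and all grades of $a$ and $b$ equal $1$ except $w_j(b)=2$. Hence $M(\bw)=\{b\}$, a contradiction.
\end{proof}

\begin{Remark}
Lemma~\ref{clear} holds on three grades. For $n\geq6$, every admissible solution therefore selects $b$ at the profile that ends the proof of Theorem~\ref{lower}. What the axioms fail to do there is to exclude $a$.
\end{Remark}

Without a top grade, the largest loss can be found exactly.

\begin{Corollary}\label{unbounded}
Let $n\geq2$ and $m\geq3$. On the scale $\{0,1,2,\dots\}$, the largest loss of an admissible solution is exactly $1$.
\end{Corollary}

\begin{proof}
The solution $B\cup F$ of Theorem~\ref{lower} remains admissible, by the same argument, and has loss $1$. Conversely, let $\varphi$ be admissible. Its restriction to each $\D_K$ is admissible, so its loss is at most $11$. An alternative that leads all others by at least $12$ is therefore selected.

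Suppose that $a\in\varphi(\bu)$ and $L=T_\bu(b)-T_\bu(a)\geq2$. Let $R$ be an integer larger than every entry of $\bu$. Obtain $\bw$ from $\bu$ by setting all grades of $a$ and $b$ to $R$, except that $w_1(b)=R+1$. For an integer $q\geq2$, the matrix $\bv=\bu+q(\bw-\bu)$ is a profile with the same side grades as $\bu$. It satisfies $T_\bv(a)\geq qn$ and $T_\bv(a)-T_\bv(b)=q(L-1)-L$. Hence $a\in\varphi(\bv)$ for large $q$. Since $\bw$ is a mixture of $\bu$ and $\bv$, we get $a\in\varphi(\bw)$. This is impossible, because $M(\bw)=\{b\}$.
\end{proof}

\subsection{Axiomatic characterization of the Bentham solution}

With equalities in the axioms, the same constructions remove the loss entirely, even on three grades.

\begin{Theorem}\label{exact}
Let $K\geq2$. On $\D_K$, the Bentham solution is the only solution that satisfies \textsf{Nonemptiness}, \textsf{Anonymity}, \textsf{Full Unanimity} and \textsf{Full Consistency}.
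\end{Theorem}

\begin{proof}
We have seen that $B$ satisfies the axioms. Let $\varphi$ satisfy them as well.

\step{1}{We have $\varphi(\bx)=B(\bx)$ at every extreme profile $\bx$.}
Both sets are nonempty. It therefore suffices to show that if $a\in\varphi(\bx)$, $b\in B(\bx)$ and $a\neq b$, then $b\in\varphi(\bx)$ and $a\in B(\bx)$.

Define $P$ and $Q$ as in Lemma~\ref{clear}. Now $|Q|\geq|P|$, so we can still match $P$ into $Q$. Construct $\by$, $\bz$, $\bt$ and $\bw$ as in that proof, but with no exceptional agent $j$. That is, for odd $K$ the profile $\bv$ gives the pair $(K,K)$ to every agent, and for all $K$ we take $\bt=\bt(\bz,0)$.

The alternative $a$ is unanimously best at $\bv$ and at $\bt$, so \textsf{Full Unanimity} selects it there. Applying \textsf{Full Consistency} to each mixture in turn, with \textsf{Anonymity} for $\bz$, gives
\[
a\in\varphi(\bw)\subseteq\varphi(\bz)=\varphi(\by)\subseteq\varphi(\bx).
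\]
As before, \eqref{test} gives $b\in M(\bw)$. Hence $\varphi(\bw)=M(\bw)$, and so $b\in\varphi(\bx)$. Also $a\in M(\bw)$. An unmatched member of $Q$ would grade $b$ above $a$ at $\bw$, so there is none. Thus $|Q|=|P|$ and $a\in B(\bx)$.

\step{2}{We have $\varphi(\bx)=B(\bx)$ at every profile $\bx$.}
We use induction on the number of intermediate entries. If $\bx$ is not extreme, take $\by$ and $\bz$ from Lemma~\ref{split}. The case $q=0$ gives $B(\bx)\subseteq B(\by)\cap B(\bz)$, so this intersection is nonempty. By the induction hypothesis and \textsf{Full Consistency} of $\varphi$ and of $B$,
\[
\varphi(\bx)=\varphi(\by)\cap\varphi(\bz)=B(\by)\cap B(\bz)=B(\bx).\qedhere
\]
\end{proof}

The condition $K\geq2$ is necessary. The solution used for Theorem~\ref{lower}(ii) satisfies all four axioms on $\D_1$.

\subsection{Independence of the axioms}

Let $B^\lambda$ maximize a weighted sum of utilities, with weight $2$ for agent $1$ and weight $1$ for the others. Following \citet{gp}, let $\widetilde B(\bu)$ consist of the first element of $B(\bu)$ in a fixed order on $S$. For $K\geq2$, the table shows that no axiom of Theorem~\ref{exact} can be dropped, and that neither equality can be weakened to an inclusion. The columns are labelled by the initials of the axioms.

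\begin{center}
\begin{tabular}{l|c|c|c|c|c|c|}
 & NE & A & U & FU & OEC & FC\\
\hline
$M$ & no & yes & yes & yes & yes & yes\\
$B^\lambda$ & yes & no & yes & yes & yes & yes\\
$\widetilde B$ & yes & yes & yes & no & yes & yes\\
$B\cup F$ & yes & yes & yes & yes & yes & no\\
\hline
\end{tabular}
\end{center}

In the first three rows, the consistency entries follow from the observation on common maximizers in Section~\ref{prelim}, and the others are immediate. The last row follows from the proof of Theorem~\ref{lower} and from Theorem~\ref{exact}.

The assumption of equal spacing cannot be dropped either. Call a finite scale \emph{generic} if the ratios $(z-y)/(x-y)$ are pairwise distinct, as $(x,y,z)$ ranges over the ordered triples of grades with $z$ strictly between $x$ and $y$. Each coincidence of two ratios is a nontrivial polynomial equation in the grades. Every finite scale can therefore be made generic by an arbitrarily small displacement of its grades. Recall that the \emph{leximin} solution refines the Rawls solution: it maximizes the lowest utility, then the second lowest, and so on.

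\begin{Proposition}\label{generic}
On a generic finite scale, the leximin solution satisfies \textsf{Nonemptiness}, \textsf{Anonymity}, \textsf{Full Unanimity} and \textsf{Full Consistency}.
\end{Proposition}

\begin{proof}
List the grades as $x_0<\dots<x_k$ and put $f(x_j)=-(n+1)^{-j}$. Apply $f$ to profiles entry by entry. If $s$ receives the grade $x_j$ from $n_j$ agents, its total at $f(\bu)$ is $-\sum_jn_j(n+1)^{-j}$. Since $n_j\leq n$, maximizing this total amounts to minimizing $(n_0,\dots,n_k)$ lexicographically. So leximin is the solution $\bu\mapsto B(f(\bu))$. As $f$ is strictly increasing, the first three axioms hold.

Let $\bw=p\bu+(1-p)\bv$ be a mixture of distinct profiles. Wherever $\bu$ and $\bv$ differ, the entries of $\bu$, $\bv$ and $\bw$ form a triple with ratio $p$. By genericity this is always the same triple $(x,y,z)$. Hence
\[
f(\bw)=p'f(\bu)+(1-p')f(\bv),\qquad p'=\frac{f(z)-f(y)}{f(x)-f(y)}\in(0,1),
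\]
and \textsf{Full Consistency} is inherited from $B$.
\end{proof}

\section{Conclusion}\label{conclusion}

With at least three alternatives, the axioms of \citet{gp} do not characterize the Bentham solution on any finite equally spaced scale. On three grades they allow a loss of about one point per agent. On four or more they allow only a bounded number of points in total. If the $K+1\geq7$ grades are rescaled to $[0,1]$, the largest total loss lies between $1/K$ and $11/K$, uniformly in the numbers of agents and alternatives. This convergence depends on the spacing of the grades. On generic scales, however fine, the same axioms accept a refinement of the Rawls solution.

We have not determined the exact value of $\Lambda_K(n,m)$ for $K\geq2$, and we do not claim that $41$ and $11$ are the best constants. It also remains open which unequally spaced scales support the characterization in Theorem~\ref{exact}.

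\end{document}
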